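# Non-degeneracy of Kendall's tau matrices with separated variables and the exact dimension range of the wild bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sup-norm error of Kendall's tau matrix for $n$ iid observations in $\mathbb R^p$ with continuous marginals. Gaussian and bootstrap approximations of this error usually assume a lower bound on the variances of the Hájek projections. We show that the non-degeneracy they need follows from a condition on the matrix being estimated. Suppose that no off-diagonal Kendall coefficient exceeds $1-\delta$ in absolute value. Then all entries can be degenerate at once if and only if $p\le 2/\delta$. For $p>2/\delta$, the Gaussian limit has expected sup-norm at least $c(\delta)\sqrt{\log p}$ under every such law. For fixed $\delta$ and $\log p=o(n)$, we deduce that the Gaussian approximation and the wild bootstrap of Chen (2016) are valid uniformly over this class if and only if $p>2/\delta$ eventually and $\log p=o(n^{1/3})$. In particular, the bootstrap test that all Kendall coefficients vanish needs no non-degeneracy assumption when $p\ge3$ and $\log p=o(n^{1/3})$, but it can fail when $p=2$.

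## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a law $F$ on $\mathbb R^p$ with continuous marginals. Kendall's tau matrix is the U-statistic
$$
\hat T=\binom n2^{-1}\sum_{i<l}h(X_i,X_l),\qquad h_{jk}(x,y)=\operatorname{sgn}(x_j-y_j)\operatorname{sgn}(x_k-y_k).
$$
Write $T=(\tau_{jk})$ for its mean, $g(x)=\mathbb Eh(x,X)-T$ for its Hájek projection, and $\sigma_{jk}^2=\mathbb Eg_{jk}(X)^2$.

Chen [3] approximated the sup-norm of a centered U-statistic in two steps, first by the projection and then by a Gaussian matrix, and estimated its quantiles by a wild bootstrap. For Kendall's tau, Corollary 4.4 of [3] justifies the resulting test under two conditions: $\log p$ grows polynomially more slowly than $n^{1/7}$, and $\min_{j\ne k}\sigma_{jk}$ is bounded away from zero. The second condition concerns the unknown joint law, and a null hypothesis on $T$ does not guarantee it. The following examples show what can go wrong.

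**Example 1.1.** Let $\Theta$ be uniform on $[0,2\pi)$, and let $X$ have coordinates $\cos(\Theta-\pi j/p)$, $j=1,\dots,p$. By the formula for a difference of cosines,
$$
h_{jk}(X,X')=\operatorname{sgn}\sin(\psi-\pi j/p)\,\operatorname{sgn}\sin(\psi-\pi k/p),\qquad \psi=(\Theta+\Theta')/2 .
$$
Given $\Theta$, the angle $\psi$ is uniform modulo $\pi$. Hence $\tau_{jk}=1-2|j-k|/p$ and $g=0$, so every entry is degenerate.

**Example 1.2.** Let $a=2^{-1/2}$ and let $U$ be uniform on $[0,1]$. Put $V=a-U$ if $U<a$, and $V=U$ otherwise. Two copies of $(U,V)$ are discordant exactly when both have $U<a$. So Kendall's tau is $1-2a^2=0$, and the projection $-2a(\mathbf 1\{U<a\}-a)$ has variance $\sqrt2-1$. Let $X$ consist of $\lfloor p/2\rfloor$ independent such pairs, with one more independent uniform coordinate if $p$ is odd. Then $T=\mathrm{Id}$, and the entries of $\hat T$ with the largest variance are skewed.

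We ask: *for which dimensions are the approximations of [3] valid when nothing is assumed about the projections?* For $\delta\in(0,1]$, let
$$
\mathcal F(p,\delta)=\Big\{F\text{ on }\mathbb R^p\text{ with continuous marginals}:\ \max_{j\ne k}|\tau_{jk}|\le1-\delta\Big\}.
$$
This class allows strong dependence. The class $\mathcal F(p,1)$ is the full null hypothesis $T=\mathrm{Id}$.

Our first contribution consists of two lower bounds (Section 2). One shows that Example 1.1 is extremal for every $p$: a law in $\mathcal F(p,\delta)$ can have $g=0$ only if $p\le2/\delta$. The other is a Sudakov-type minoration that bounds the Gaussian limit from below using $T$ alone.

Our second contribution is the exact dimension range of the two approximations over $\mathcal F(p,\delta)$ (Section 3). For fixed $\delta$ and $\log p=o(n)$, the range is $2/\delta<p=\exp\{o(n^{1/3})\}$. Thus the dimension can be too small as well as too large. Section 4 gives the consequences for tests and for the width of confidence regions.

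It has been known since Hoeffding [12] that a single Kendall coefficient can be degenerate. The largest coefficient under mutual independence was studied in [11], and general non-degenerate U-statistics in [3, 4]. Imai and Koike [13] allow degeneracy under conditions that make the quadratic term asymptotically Gaussian, while Cai and Hu [2] use chaos approximations for canonical kernels.

For sums with arbitrary covariance, the exponent $1/7$ was improved to $1/5$ in [6], and sharp or nearly sharp rates were recently obtained in [7, 14, 18]. Vijaykumar [17] allows coordinates with small variances. Deng's bounds [8] improve when the quantile of the maximum is of order $\sqrt{\log p}$. These Gaussian approximation results take the variance or the size of the maximum as an input. To our knowledge, the bounds of Section 2, which derive both from $T$, are new.

**Notation and definitions.** We write $\|A\|=\max_{j,k}|A_{jk}|$ and $\ell=\log p$. The vectors $X,X'$ are independent with law $F$. The centered Gaussian matrix $Z$ has the covariance of $g(X)$, and $q(\alpha)$ is the $\alpha$-quantile of $\|Z\|$. Put
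$$
w=\mathbb E\|Z\|,\qquad \bar T=\tfrac12\sqrt n\,\|\hat T-T\|,\qquad \rho_n=\sup_t|\mathbb P(\bar T\le t)-\mathbb P(\|Z\|\le t)| .
$$
The diagonals of $\hat T-T$ and $g$ vanish almost surely. The standard normal tail function is $\bar\Phi$. Absolute constants are denoted by $K,K_1,\dots$, while $c,C,c_1,\dots$ may depend on the parameters indicated.

## 2. Lower bounds for the Gaussian limit

**Theorem 2.1** (Sharp threshold for degeneracy). *Let $\delta\in(0,1]$ and $p\ge2$.*

*(i) If $p>2/\delta$, then every $F\in\mathcal F(p,\delta)$ satisfies*
$$
\frac1{p(p-1)}\sum_{j\ne k}\sigma_{jk}^2\ \ge\ \frac{\delta}{64}\Big(\delta-\frac2p\Big)^3 .
$$
*(ii) If $p\le2/\delta$, then the law of Example 1.1 belongs to $\mathcal F(p,\delta)$ and has $g=0$.*

For instance, three variables whose Kendall coefficients are smaller than $1/3$ in absolute value always include a non-degenerate pair. The constant $1/3$ cannot be increased.

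Theorem 2.1 leaves open the possibility that the projections $g_{jk}$ are all close to one function, in which case $w$ could stay bounded. The next result excludes this.

**Theorem 2.2** (Minoration). *There is an absolute constant $K$ such that every $F\in\mathcal F(p,\delta)$ satisfies*
$$
\log p\le K\Big\{\log\frac2\delta+\frac{w^2}{\delta^2}\Big\}. \tag{2.1}
$$
*Moreover, there is $c>0$, depending only on $\delta$, such that whenever $p>2/\delta$,*
$$
c\sqrt{\log p}\le w\le2\sqrt{\log p}. \tag{2.2}
$$

**Remark 1** (Sharpness). Both terms in (2.1) have the right order. Example 1.1 has $w=0$ and $p=2/\delta$. For the second term, take $b=\lfloor1/\delta\rfloor$ and coordinates $B+U_j$, where $B$ is uniform on $\{1,\dots,b\}$, the $U_j$ are uniform on $[0,1]$, and all are independent. Then $\tau_{jk}=1-1/b$ and $g_{jk}=(2U_j-1)(2U_k-1)/b$, so $w\le\frac43\delta\sqrt{\log p}$.

**Remark 2** (The covariance kernel). Theorem 2.1 does not carry over to the other kernel treated in [3]. If $X$ is uniform on the $2p$ signed coordinate vectors of length $\sqrt p$, its covariance is the identity. Yet every off-diagonal entry of the sample covariance is degenerate, whatever the value of $p$.

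## 3. Wild bootstrap

We use the procedure of [3] without modification. Let $X'_1,\dots,X'_n$ be a second sample, independent of the first, with Kendall matrix $\hat T'$. Let $e_1,\dots,e_n$ be independent standard normal multipliers. Define
$$
\hat g_i=\frac1n\sum_{l=1}^nh(X_i,X_l')-\hat T',\qquad \hat L^*=\frac1{\sqrt n}\sum_{i=1}^ne_i\hat g_i .
$$
Write $\mathbb P_e$ and $\mathbb E_e$ for probability and expectation given both samples. Let $\hat q(\alpha)$ be the $\alpha$-quantile of $\|\hat L^*\|$ under $\mathbb P_e$.

For validity, only some of the variables need to be separated.

**Theorem 3.1** (Validity without a variance assumption). *Let $F$ have continuous marginals, and suppose that some $m>2/\delta$ of its $p$ coordinates have joint law in $\mathcal F(m,\delta)$. Assume*
$$
\eta:=\Big(\frac{\log^4p}{n\log m}\Big)^{1/8}\le\frac12 .
$$
*For each $\alpha\in(0,1)$ there is $C$, depending only on $\alpha$ and $\delta$, such that*
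$$
|\mathbb P(\bar T\le q(\alpha))-\alpha|+|\mathbb P(\bar T\le\hat q(\alpha))-\alpha|\le C\eta\sqrt{\log(1/\eta)} .
$$

**Theorem 3.2** (Failure at both ends).

*(i) In Example 1.1 with fixed $p\ge2$, we have $\rho_n\to1$. Moreover, $\limsup_n\mathbb P(\bar T\le\hat q(\alpha))<\alpha$ for all $\alpha$ sufficiently close to $1$.*

*(ii) In Example 1.2, suppose that $\log p=o(n)$ and $\liminf_n n^{-1}\log^3p>0$. Then $\liminf_n\rho_n>0$, and $\limsup_n\mathbb P(\bar T\le\hat q(\alpha))<\alpha$ for every $\alpha\in(0,1)$. If $n^{-1}\log^3p\to\infty$, this coverage probability tends to zero.*

**Corollary 3.3** (Exact dimension range). *Fix $\delta\in(0,1]$, and let $p=p(n)\ge2$ satisfy $\log p=o(n)$. The following are equivalent.*

*(a) $\rho_n\to0$ uniformly over $\mathcal F(p,\delta)$.*

*(b) For each $\alpha\in(0,1)$, $\mathbb P(\bar T\le\hat q(\alpha))\to\alpha$ uniformly over $\mathcal F(p,\delta)$.*

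*(c) $p>2/\delta$ for all large $n$, and $\log p=o(n^{1/3})$.*

**Remark 3.** Under the scaling $\log^7(np)\lesssim n^{1-\kappa}$ of [3], with $0<\kappa<1$, Theorem 3.1 with $m=p$ gives the error $O(n^{-(4+3\kappa)/56}\sqrt{\log n})$. For fixed $\alpha$ and $\delta$, this is smaller than the rate $n^{-\kappa/8}$ obtained there. We do not claim that our exponent is optimal. Theorem 3.2 concerns the two approximations above, and it does not exclude other resampling schemes.

## 4. Statistical applications

### 4.1. Simultaneous tests for the rank correlation matrix

Consider the test that rejects $H_0:T=T_0$ when $\sqrt n\|\hat T-T_0\|>2\hat q(1-\alpha)$. Under $H_0$, the separation hypothesis of Theorem 3.1 can be checked by inspecting $T_0$.

**Corollary 4.1** (Uniform asymptotic size). *Call the test exact if, for each $\alpha\in(0,1)$, its rejection probability tends to $\alpha$ uniformly over all null laws with continuous marginals.*

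*(i) Let $T_0=\mathrm{Id}$, $p\ge2$ and $\log p=o(n)$. The test is exact if and only if $p\ge3$ eventually and $\log p=o(n^{1/3})$.*

*(ii) Fix $\tau_0<1/3$. Suppose that some $3\times3$ principal submatrix of $T_0$ has off-diagonal entries in $[-\tau_0,\tau_0]$. If $\log p=o(n^{1/4})$, the test is exact.*

Part (ii) places no restriction on the remaining entries of $T_0$.

### 4.2. The width of simultaneous confidence regions

One reason to use the bootstrap is that it can exploit dependence which a Bonferroni bound ignores. For separated variables, no estimator can turn this into a better rate, even locally.

**Corollary 4.2** (A lower bound at every law). *There are $c,C>0$, depending only on $\delta$, such that the following hold for $p>2/\delta$ and every $F\in\mathcal F(p,\delta)$.*

*(i) If $n\ge C$, then $\mathbb E\|\hat T-T\|\ge c\min\{1,\sqrt{\ell/n}\}$.*

*(ii) If $C\le p\le e^n$, then for every estimator $\tilde T$ based on $n$ observations there is a law $G$ with $|dG/dF-1|\le\sqrt{\ell/n}$ such that*
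$$
\mathbb P_G\big(\|\tilde T-T(G)\|\ge c\sqrt{\ell/n}\big)\ge1/2 .
$$

Part (i) also explains the standing assumption $\log p=o(n)$ in Corollary 3.3. Without it, $\hat T$ is inconsistent in sup-norm along every sequence of laws in the class.

## 5. Proofs of the main results

Section 5.1 gives a comparison inequality for sums. The lower bounds, proved in Section 5.2, do not depend on it.

### 5.1. A comparison inequality for expected maxima

The following lemma is in the spirit of the recent results [7, 14, 18], and we claim no novelty for it. We prove the precise form needed here.

**Lemma 5.1.** *Let $\zeta_i$ be iid centered vectors in $[-1,1]^N$, $N\ge2$, and let $G$ be centered Gaussian with the same covariance. Let $\xi_i=e_i\zeta_i$, where the $e_i$ are either all equal to one, or iid standard normal and independent of the $\zeta_i$. Put $S_n=\sum_{i\le n}\xi_i$. For every $b\in\mathbb R^N$,*
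$$
\big|\mathbb E\max_j(b+S_n)_j-\mathbb E\max_j(b+\sqrt nG)_j\big|\le K\log N .
$$

*Proof.* Put $\nu=\log N$. For an absolute constant $\beta\le1/2$ chosen below, define
$$
\Psi_v(y)=\beta^{-1}\mathbb E\log\sum_j\exp\{\beta(y_j+\sqrt vG_j)\},\qquad \pi^v=\nabla\Psi_v .
$$
Since $|\Psi_\nu(y)-\max_jy_j|\le\nu/\beta+K\nu$, it suffices to prove
$$
|\mathbb E\Psi_\nu(b+S_n)-\Psi_{\nu+n}(b)|\le K\nu. \tag{5.1}
$$
The functions $\pi_j^v$ are positive, sum to one, and satisfy $|\partial_z\log\pi_j^v|\le2\beta|z|_\infty$. Each $\pi_j^0$ is log-concave, so each $\pi_j^v$ is log-concave by Prékopa's theorem.

*Step 1. Add one summand.* Fix $v$ and $y$. Write $\pi_j=\pi_j^v(y)$ and $a_j=\partial_z\log\pi_j^v(y)$, and put
$$
I(z)=\sum_j\pi_ja_j^2,\qquad J=\mathbb EI(\zeta_1).
$$
For $0\le t\le1$, the numbers $r_j(t)=\pi_j^v(y+tz)-\pi_j(1+ta_j)$ sum to zero. Log-concavity gives $r_j(t)\le\pi_j\{\exp(ta_j)-1-ta_j\}$. Therefore
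$$
\sum_j|r_j(t)|\le\exp(|z|_\infty)\,I(z). \tag{5.2}
$$
The remainder in the second-order Taylor expansion of $\Psi_v(y+z)$ is $\int_0^1\sum_jz_jr_j(t)\,dt$. Also, $|\xi_1|_\infty\le|e_1|$ and $I(\xi_1)=e_1^2I(\zeta_1)$. With $\mathcal L=\mathbb E\partial_{\zeta_1}^2$, it follows that
$$
|\mathbb E\Psi_v(y+\xi_1)-\Psi_v(y)-\tfrac12\mathcal L\Psi_v(y)|\le KJ, \tag{5.3}
$$
where $K$ does not depend on $\beta$.

Next let $s_j=\{\pi_j^v(y+z)/\pi_j\}^{1/2}-1-a_j/2$. The elementary inequality $|\sqrt x-1-a/2|\le2|x-1-a|+a^2$, valid for $x\ge0$ and real $a$, gives $|s_j|\le2|r_j(1)|/\pi_j+a_j^2$. We also have $|s_j|\le2\beta|z|_\infty\exp(|z|_\infty)$. Multiplying these bounds and using (5.2) shows that $\mathbb E\sum_j\pi_js_j^2\le K\beta J$ when $z=\xi_1$.

For $z=\xi_1$, the vector $(\sqrt{\pi_j}\,a_j/2)_j$ is centered and has mean squared norm $J/4$. So, for small $\beta$,
$$
J\le16\,\mathcal V_v(y),\qquad \mathcal V_v(y):=\inf_{x\in\mathbb R^N}\mathbb E\big|\sqrt{\pi^v(y+\xi_1)}-x\big|_2^2, \tag{5.4}
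$$
with square roots taken coordinatewise.

*Step 2. Add one Gaussian summand.* If $W$ is standard Gaussian and $0\le f\le1$, then $|\mathbb EWf(W)|_2^2\le2(\mathbb Ef)^2\log(1/\mathbb Ef)$. This follows by applying Jensen's inequality to $\exp\langle x,W\rangle$ under the density $f/\mathbb Ef$ and optimizing over $x$. Gaussian integration by parts now gives
$$
J\le\frac2v\sum_j\pi_j\log\frac1{\pi_j}\le\frac{2\nu}v .
$$
By log-concavity, $\mathcal L\pi_j^v\le\mathbb E(\partial_{\zeta_1}\pi_j^v)^2/\pi_j^v$. As $\sum_j\mathcal L\pi_j^v=0$, we obtain $\sum_j|\mathcal L\pi_j^v|\le4\nu/v$. Another integration by parts yields
$$
\mathcal L\Psi_v(y)=\sqrt{2/v}\ \mathbb E\sum_jG_j\,\pi_j^{v/2}(y+\sqrt{v/2}\,G).
$$
Hence $|\mathcal L^2\Psi_v|\le K(\nu/v)^{3/2}$. Combining this with $\partial_v\Psi_v=\frac12\mathcal L\Psi_v$, (5.3) and (5.4), we get
$$
|\mathbb E\Psi_v(y+\xi_1)-\Psi_{v+1}(y)|\le K_1\mathcal V_v(y)+\epsilon_v,\qquad \epsilon_v=K(\nu/v)^{3/2}. \tag{5.5}
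$$
Here $\sum_{k\ge0}\epsilon_{\nu+k}\le K\nu$, and $K_1$ does not depend on $\beta$. Fix $\beta\le1/(2K_1)$ small enough for (5.4).

*Step 3. Sum the errors.* For a positive probability vector $\mu$, put $R_v(\mu)=\inf_y\{\Psi_v(y)-\langle\mu,y\rangle\}$. The infimum is attained, because $\Psi_v(y)\ge\max_jy_j$ and $\Psi_v(y+t\mathbf 1)=\Psi_v(y)+t$. The same is true with $\mathbb E\Psi_v(y+\xi_1)$ in place of $\Psi_v(y)$.

Jensen's inequality gives $\Psi_v(y+z)\le\Psi_v(y)+\beta^{-1}\log\sum_j\pi_j^v(y)\exp(\beta z_j)$. Taking $z_j=\beta^{-1}\log(\mu_j/\pi_j^v(y))$, we find
$$
\langle\mu,y\rangle+R_v(\mu)\le\Psi_v(y)-\beta^{-1}\mathrm{KL}(\mu\,\|\,\pi^v(y)), \tag{5.6}
$$
with equality if $\mu=\pi^v(y)$.

Let $(\mu_i)$ be a martingale of positive probability vectors in the filtration of $(\xi_i)$, and write $\mathbb E_i$ for conditional expectation. The quantities $k_i=\mathbb E_i\mathrm{KL}(\mu_{i+1}\|\mu_i)$ are expected decrements of entropy, so $\sum_i\mathbb Ek_i\le\nu$. Define
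$$
M_i=\langle\mu_i,b+S_i\rangle+R_{\nu+n-i}(\mu_i).
$$
For $v=\nu+n-i-1$ and any $y$ known at time $i$,
$$
\mathbb E_iM_{i+1}-M_i=\mathbb E_i\big[\langle\mu_{i+1},y+\xi_{i+1}\rangle+R_v(\mu_{i+1})\big]-\big[\langle\mu_i,y\rangle+R_{v+1}(\mu_i)\big]. \tag{5.7}
$$

For the upper bound in (5.1), take $\mu_i=\mathbb E_i\pi^\nu(b+S_n)$, and let $y$ attain $R_{v+1}(\mu_i)$. Since $|\sqrt\mu-\sqrt{\mu'}|_2^2\le\mathrm{KL}(\mu\|\mu')$,
$$
\mathcal V_v(y)\le2\mathbb E_i\mathrm{KL}(\mu_{i+1}\|\pi^v(y+\xi_{i+1}))+2k_i .
$$
By (5.5), (5.6) and the choice of $\beta$, the right side of (5.7) is at most $2K_1k_i+\epsilon_v$. Now sum over $i$, using $M_n=\Psi_\nu(b+S_n)$ and $M_0\le\Psi_{\nu+n}(b)$.

For the lower bound, start from $\mu_0=\pi^{\nu+n}(b)$. Given $\mu_i$, let $y$ minimize $\mathbb E\Psi_v(y+\xi_1)-\langle\mu_i,y\rangle$, and set $\mu_{i+1}=\pi^v(y+\xi_{i+1})$. The first-order condition makes this a martingale, and $\mathcal V_v(y)\le k_i$. By (5.5) and (5.6), the right side of (5.7) is at least $-K_1k_i-\epsilon_v$. Sum again, using $M_0=\Psi_{\nu+n}(b)$ and $M_n\le\Psi_\nu(b+S_n)$. ∎

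### 5.2. Proof of results in Section 2

Write $I_j(x,x')=\mathbf 1\{x'_j<x_j\}$, and let $\mathbb E'$ denote integration over $x'\sim F$. Define
$$
u_j(x)=\mathbb E'I_j,\qquad D_{jk}(x)=\mathbb E'(I_j-I_k)^2,\qquad d_{jk}=\mathbb ED_{jk}(X).
$$
Each $u_j(X)$ is uniform on $[0,1]$, and $d$ is a pseudometric on the indices. Since $h_{jk}=1-2(I_j-I_k)^2$ almost surely,
$$
d_{jk}=\frac{1-\tau_{jk}}2,\qquad g_{jk}=2(d_{jk}-D_{jk}),\qquad |u_j-u_k|\le D_{jk}\le u_j+u_k. \tag{5.8}
$$

*Proof of Theorem 2.1.* Part (ii) follows from Example 1.1, where $|\tau_{jk}|\le1-2/p$.

For (i), (5.8) gives $g_{jk}\ge\delta-2u_j-2u_k$. Reversing coordinate $j$ preserves the class, changes the sign of $g_{jk}$, and replaces $u_j$ by $1-u_j$. Hence
$$
|g_{jk}|\ge\delta-v_j-v_k,\qquad v_j=2\min(u_j,1-u_j).
$$
So the projection is nonzero at any point that is extreme in both coordinates.

Let $t=\delta/4+1/(2p)$ and $N=\#\{j:v_j(X)\le t\}$. Each $v_j(X)$ is uniform on $[0,1]$, so $\mathbb EN=pt>1$. Consequently
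$$
\sum_{j\ne k}\sigma_{jk}^2\ge(\delta-2t)^2\,\mathbb EN(N-1)\ge(\delta-2t)^2\,p^2\,t\,(t-1/p).
$$
To conclude, use $\delta-2t=(\delta-2/p)/2$, $\ t-1/p=(\delta-2/p)/4$ and $t\ge\delta/4$. ∎

Theorem 2.2 is reduced to a bound at a single scale.

**Lemma 5.2.** *If $\mathcal C$ is a set of indices with $0<d\le d_{jk}\le4d$ for all distinct $j,k\in\mathcal C$, then $\log|\mathcal C|\le K(1+w^2/d^2)$.*

*Proof.* **Main idea.** If $w$ is small, many of the rankings differ from each other essentially only on one set of pairs, of probability $O(d)$. This forces their conditional inner products given $X$ to be large. A second use of the smallness of $w$ shows that these inner products are small, unless there are few rankings.

We begin with two facts about rankings. If $I_j\ne I_k$ at $(x,x')$, the increments of $u_j$ and $u_k$ have opposite signs, so
$$
|u_k(x)-u_k(x')|\le|u_j-u_k|(x)+|u_j-u_k|(x'). \tag{5.9}
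$$
For any function $f\ge0$, uniformity gives
$$
\mathbb P\big\{|u_k(X)-u_k(X')|\le f(X)\vee f(X')\big\}\le4\mathbb Ef. \tag{5.10}
$$
Together these imply $d_{jk}\le8\mathbb E|u_j-u_k|$, a weak form of the Diaconis–Graham inequality [9].

Put $\epsilon=2^{-21}$, and let $\mathcal H$ be the symmetric convex hull of the functions $g_{jk}$. The Gaussian process indexed by $\mathcal H$ has expected supremum $w$. By Sudakov's inequality [1, Chapter 13], every finite family in $\mathcal H$ splits into at most
$$
N_0=\exp\{Kw^2/(\epsilon d)^2\}
$$
classes whose $L^2$-diameter, and hence $L^1$-diameter, is at most $\epsilon d$.

*Step 1. Find a common band.* Fix $o\in\mathcal C$, and split the functions $D_{oj}-d_{oj}\in\mathcal H$, $j\in\mathcal C$, in this way. Let $\mathcal C_1$ be a largest class. Its size is $N_1\ge|\mathcal C|/N_0$, and we may assume $N_1\ge4$.

Choose $j_1\in\mathcal C_1$ and put $f=D_{oj_1}+4d$. For each $j\in\mathcal C_1$ there is $f_j\ge0$ such that
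$$
|u_j-u_o|\le D_{oj}\le f+f_j,\qquad \mathbb Ef\le8d,\qquad \mathbb Ef_j\le\epsilon d .
$$
Define
$$
B=\big\{(x,x'):|u_o(x)-u_o(x')|\le4(f(x)\vee f(x'))\big\}.
$$
By (5.9), a pair outside $B$ with $I_j\ne I_o$ satisfies $|u_o(x)-u_o(x')|\le4(f_j(x)\vee f_j(x'))$. Thus (5.10) gives
$$
\mathbb P(B)\le128d,\qquad \mathbb E|I_j-I_k|\mathbf 1_{B^c}\le32\epsilon d\quad(j,k\in\mathcal C_1). \tag{5.11}
$$

*Step 2. Pass to a stable subfamily.* This is an energy argument of the kind used in regularity lemmas. For nonempty $A\subset\mathcal C_1$, let $\bar I_A$ be the average of $I_j$ over $A$, and put
$$
v(A)=\operatorname{avg}_{j\in A}\|I_j-\bar I_A\|_2^2\le2d,
$$
with norms in $L^2(F\otimes F)$. Let $\gamma=4d/\log N_1$, and let $\mathcal C_2$ minimize $v(A)-\gamma\log|A|$. Comparison with $\mathcal C_1$ gives $|\mathcal C_2|\ge\sqrt{N_1}\ge2$.

From now on, averages run over $\mathcal C_2$. Put $\phi_j=I_j-\bar I_{\mathcal C_2}$, so that $\|\phi_j\|_2^2\le4d$. Consider any partition of $\mathcal C_2$ into $N$ classes $A$, with relative sizes $p_A$. The variance decomposition and minimality give
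$$
\sum_Ap_A\|\bar\phi_A\|_2^2=v(\mathcal C_2)-\sum_Ap_Av(A)\le\gamma\sum_Ap_A\log\frac1{p_A}\le\gamma\log N. \tag{5.12}
$$

*Step 3. Bound the conditional inner products from below.* Let $b_{jk}(x)=\mathbb E'\phi_j\phi_k$ and $\bar u=\operatorname{avg}_ju_j$. Define
$$
Q(x,x')=\operatorname{avg}_j\operatorname{sgn}(u_j(x)-\bar u(x))\,\phi_j(x,x').
$$
Since $\mathbb E'\phi_j=u_j-\bar u$,
$$
\mathbb EQ=\operatorname{avg}_j\mathbb E|u_j-\bar u|\ge\tfrac12\operatorname{avg}_{j,k}\mathbb E|u_j-u_k|\ge d/32 .
$$
By (5.11), $\mathbb E|Q|\mathbf 1_{B^c}\le32\epsilon d\le d/64$. The Cauchy–Schwarz inequality on $B$ now yields
$$
\operatorname{avg}_{j,k}\mathbb E|b_{jk}|\ge\mathbb EQ^2\ge\frac{(d/64)^2}{128d}=4\epsilon d. \tag{5.13}
$$

*Step 4. Bound them from above.* Let dots denote averages. Double centering of $D_{jk}=\mathbb E'(\phi_j-\phi_k)^2$ gives
$$
b_{jk}-\mathbb Eb_{jk}=\tfrac14(g_{jk}-g_{j\cdot}-g_{\cdot k}+g_{\cdot\cdot})\in\mathcal H .
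$$
Also $|\mathbb Eb_{jk}|\le4d$. For fixed $j$, we can therefore split the indices $k$ into at most $8N_0/\epsilon$ classes on which the functions $b_{jk}$ have $L^1$-diameter at most $2\epsilon d$.

The average of $b_{jk}$ over a class $A$ is $\mathbb E'\phi_j\bar\phi_A$, whose $L^1$-norm is at most $\sqrt{4d}\,\|\bar\phi_A\|_2$. By (5.12),
$$
\operatorname{avg}_k\mathbb E|b_{jk}|\le2\epsilon d+4d\Big\{\frac{\log(8N_0/\epsilon)}{\log N_1}\Big\}^{1/2}.
$$
Comparison with (5.13) gives $\log N_1\le4\epsilon^{-2}\log(8N_0/\epsilon)$. Since $|\mathcal C|\le N_0N_1$, the lemma follows. ∎

*Proof of Theorem 2.2.* Let $P(d)$ be the largest number of indices at mutual distances at least $d$. Any such set is covered by at most $P(2d)$ balls of radius $2d$. Lemma 5.2 gives
$$
\log P(d)\le\log P(2d)+K(1+w^2/d^2).
$$
We have $P(\delta/2)=p$, and $P(d)=1$ for $d>1$. Summing over $d=2^i\delta/2\le1$ proves (2.1).

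The upper bound in (2.2) holds because $\sigma_{jk}\le1$. The lower bound follows from (2.1) when $p$ exceeds a constant depending on $\delta$. For the finitely many remaining $p>2/\delta$, use Theorem 2.1 and $w\ge\sqrt{2/\pi}\max_{j,k}\sigma_{jk}$. ∎

### 5.3. Proof of results in Section 3

*Proof of Theorem 3.1.* Constants $c,C$ depend only on $\alpha$ and $\delta$. We may assume that $\eta$ is small. Note that $\ell\le n$.

*Step 1. Reduce to sums.* Let $L=n^{-1/2}\sum_ig(X_i)$ and $L^*=n^{-1/2}\sum_ie_ig(X_i)$. The difference $\hat T-T-2L/\sqrt n$ is a canonical U-statistic whose kernel is bounded by $4$. For such a statistic, [3, Theorem 5.1] bounds the expected sup-norm by $K\ell/n$ when $\ell\le n$.

Apply Lemma 5.1 to the coordinates $\pm g_{jk}/2$ and one additional zero coordinate with an offset. For all $t\ge0$, we obtain
$$
|\mathbb E(Y\vee t)-\mathbb E(\|Z\|\vee t)|\le K\ell/\sqrt n,\qquad Y\in\{\bar T,\|L^*\|\}. \tag{5.14}
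$$

By Hoeffding's inequalities, each entry $R$ of $\hat g_i-g(X_i)$ satisfies $\mathbb E\exp(nR^2/K)\le2$. Put $\Delta^2=\max_{j,k}n^{-1}\sum_i(\hat g_{i,jk}-g_{jk}(X_i))^2$. Convexity gives $\mathbb E\exp(n\Delta^2/K)\le p^2$. Hence
$$
\mathbb E\Delta^2\le K\ell/n,\qquad \mathbb E\|\hat L^*-L^*\|\le K\ell/\sqrt n. \tag{5.15}
$$
Both (5.14) and (5.15) hold for every $F$ with continuous marginals, provided $\ell\le n$.

*Step 2. Anti-concentration.* Put $\varepsilon=\eta w/\ell$ and $\gamma=\eta\sqrt{\log(1/\eta)}$. Theorem 2.2, applied to the $m$ separated coordinates, gives $w\ge c\sqrt{\log m}$. Thus
$$
\ell/\sqrt n\le C\eta^3\varepsilon. \tag{5.16}
$$

The interval $\mathcal J=[q(\alpha/2),q((1+\alpha)/2)]$ lies in $[cw,Cw]$. The upper bound is Markov's inequality. For the lower bound, let $\bar\sigma=\max_{j,k}\sigma_{jk}$. A single entry gives $q(\alpha/2)\ge c\bar\sigma$, and Gaussian concentration gives $q(\alpha/2)\ge w-C\bar\sigma$.

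Fix $t\in\mathcal J$, and put $\sigma_0=(t-\varepsilon)/\sqrt{2\log(p^2/\eta)}$. With probability at least $1-\eta$, all entries of $Z$ with $\sigma_{jk}\le\sigma_0$ are smaller than $t-\varepsilon$ in absolute value. For the other entries we use Nazarov's inequality [5]: the maximum of $N$ centered jointly Gaussian variables with variances at least $\sigma_0^2$ has density at most $(\sqrt{2\log N}+2)/\sigma_0$. It follows that
$$
\mathbb P\big(\big|\|Z\|-t\big|\le\varepsilon\big)\le C\gamma. \tag{5.17}
$$

*Step 3. Concentration of the bootstrap law.* For $0\le s\le Cw$, let $H=\frac12\sqrt n\,\mathbb E_e(\|L^*\|\vee s)$. Define $H_i$ in the same way, with the $i$th summand of $L^*$ deleted. Jensen's inequality and $\|g\|\le2$ give $0\le H-H_i\le1$. The subgradient inequality for $x\mapsto\|x\|\vee s$ gives $\sum_i(H-H_i)\le H$.

So $H$ is self-bounding, and [1, Theorem 6.12] yields
$$
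\mathbb P(|H-\mathbb EH|\ge x)\le2\exp\{-x^2/(2\mathbb EH+2x/3)\}.
$$
By (5.14) and (5.16), $\mathbb EH\le C\sqrt n\,w$ and $\sqrt n\,\varepsilon^2/w\ge c\eta^{-2}$. Take $x=C\sqrt n\,\varepsilon\gamma$, and apply Markov's inequality to (5.15). With probability at least $1-C\eta$,
$$
|\mathbb E_e(\|\hat L^*\|\vee s)-\mathbb E(\|Z\|\vee s)|\le C\varepsilon\gamma. \tag{5.18}
$$

*Step 4. Compare quantiles.* The function $r_s(y)=\{(y\vee(s+\varepsilon))-(y\vee s)\}/\varepsilon$ satisfies $r_{t-\varepsilon}(y)\le\mathbf 1\{y\le t\}\le r_t(y)$. By (5.14) and (5.16)–(5.18), there is $C_1$ such that, for each $t\in\mathcal J$,
$$
|\mathbb P(\bar T\le t)-\mathbb P(\|Z\|\le t)|\le C_1\gamma,
$$
and the same bound holds for $\mathbb P_e(\|\hat L^*\|\le t)$ with probability at least $1-C\eta$.

Taking $t=q(\alpha)$ proves the Gaussian assertion. Taking $t_\pm=q(\alpha\pm2C_1\gamma)$ shows that $t_-\le\hat q(\alpha)\le t_+$ with probability at least $1-C\eta$. The bootstrap assertion follows. ∎

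*Proof of Theorem 3.2(i).* The kernel $f=h-T$ is canonical, and $f_{12}\ne0$. By the limit theorem for degenerate U-statistics [16, Section 5.5.2], $n(\hat\tau_{12}-\tau_{12})$ converges in law to
$$
Q=\sum_l\lambda_l(W_l^2-1),
$$
where the $W_l$ are iid standard normal and some $\lambda_l\ne0$. Isolating that term shows that $Q$ has a continuous law and that $\mathbb P(|Q|>x)\ge c\exp(-Cx)$. Since $Z=0$, we get $\rho_n\to1$.

Let $\bar f(x)=n^{-1}\sum_lf(x,X_l')$. We have $\hat T'-T=O_{\mathbb P}(1/n)$ and $\mathbb E\bar f_{jk}(X)^4=O(n^{-2})$. Conditional Chebyshev's inequality therefore gives
$$
\sum_i\hat g_{i,jk}^2=n\int\bar f_{jk}^2\,dF+o_{\mathbb P}(1).
$$
The leading term has mean at most one. So the event $A_n=\{\max_{j<k}n\int\bar f_{jk}^2\,dF\le p^2\}$ has probability at least $1/2$, and it is independent of $\hat T$.

On $A_n$, apart from an event of probability $o(1)$, the Gaussian union bound gives
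$$
\sqrt n\,\hat q(\alpha)\le x_\alpha:=2p\sqrt{2\log(p^2/(1-\alpha))}.
$$
Hence $\liminf_n\mathbb P(\bar T>\hat q(\alpha))\ge\frac c2\exp(-2Cx_\alpha)$. This exceeds $1-\alpha$ when $\alpha$ is close to one. ∎

*Proof of Theorem 3.2(ii).* We use the skewness argument familiar for sums; see [10]. Here the canonical term also contributes.

Put $s^2=a(1-a)$ and $\sigma=2as$, so that $\sigma^2=\sqrt2-1$. Throughout, $z\sim\sqrt{2\ell}$ and $\theta=z^3/\sqrt n$. Thus $z=o(\sqrt n)$, and $\theta$ is bounded away from zero.

*Step 1. The sampling tail.* For one pair $(U,V)$, let $\hat a$ be the sample proportion of $\{U<a\}$, and let $Y=\sqrt n(\hat a-a)/s$. The sample coefficient $\hat\tau$ is a monotone function of $Y$, and
$$
-\frac{\sqrt n\,\hat\tau}{2\sigma}=Y+\frac{sY^2}{2a\sqrt n}+O(n^{-1/2}).
$$
For $y\to\infty$ with $y=o(\sqrt n)$, Cramér's theorem [15, Chapter VIII] gives
$$
\mathbb P(\pm Y>y)=\bar\Phi(y)\exp\Big\{\pm\frac{1-2a}{6s}\frac{y^3}{\sqrt n}+O\Big(\frac{y^4}n\Big)+o(1)\Big\}.
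$$
Substitute $y=z\mp sz^2/(2a\sqrt n)+O(z^3/n+n^{-1/2})$. This yields
$$
\mathbb P(\sqrt n|\hat\tau|>2\sigma z)=2\bar\Phi(z)\cosh(\kappa\theta)\exp\{o(\theta)\}, \tag{5.19}
$$
where
$$
\kappa=\frac{1-2a}{6s}+\frac s{2a}=\frac{4-5a}{6s}>0 .
$$

*Step 2. The bootstrap tail.* Let $\hat\sigma_{jk}^2=n^{-1}\sum_i\hat g_{i,jk}^2$. For the same pair, with $\hat a'$ the proportion in the second sample,
$$
\hat g_i=-2\hat a'(\mathbf 1\{U_i<a\}-\hat a')+O(1/n).
$$
Hence $\hat\sigma\le\sigma(1+KD)$, where $D=|\hat a-a|+|\hat a'-a|+1/n$. The normal hazard rate is at most $z+1$ on $[0,z]$, so $\bar\Phi(\sigma z/\hat\sigma)\le\bar\Phi(z)\exp(Kz^2D)$. The bounded differences inequality gives
$$
\mathbb E\bar\Phi(\sigma z/\hat\sigma)\le\bar\Phi(z)\,A_n(z),\qquad A_n(z)=\exp\{K(z^2/\sqrt n+z^4/n)\}=\exp\{o(\theta)\}.
$$

Fix $\lambda>0$. By continuity, we can choose $z\sim\sqrt{2\ell}$ with $2\lfloor p/2\rfloor\bar\Phi(z)A_n(z)=\lambda$. Put $t_{jk}=2\bar\Phi(\sigma z/\hat\sigma_{jk})$.

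By (5.15) and Hoeffding's inequality, $\max_{j,k}|\hat\sigma_{jk}-\sigma_{jk}|=o_{\mathbb P}(1)$. In particular, $\max_{j<k}t_{jk}=o_{\mathbb P}(1)$. Entries formed from independent coordinates have $\sigma_{jk}^2=1/9$. Since $9\sigma^2>2$, their contribution to $\sum_{j<k}t_{jk}$ is $o_{\mathbb P}(1)$.

The remaining $t_{jk}$ are independent, with total mean at most $\lambda$. Truncating them at a level that tends to zero slowly, and using Chebyshev's inequality, gives $\sum_{j<k}t_{jk}\le\lambda+o_{\mathbb P}(1)$. Šidák's inequality now implies
$$
\mathbb P_e(\|\hat L^*\|\le\sigma z)\ge\prod_{j<k}(1-t_{jk})\ge e^{-\lambda}-o_{\mathbb P}(1).
$$
Likewise, $\mathbb P(\|Z\|\le\sigma z)\ge e^{-\lambda}-o(1)$.

*Step 3. Conclusion.* By (5.19) and independence of the pairs,
$$
\limsup_n\mathbb P(\bar T\le\sigma z)\le e^{-\lambda(1+c_0)}
$$
for some $c_0>0$ that does not depend on $\lambda$. The limit is zero if $\theta\to\infty$. This proves $\liminf_n\rho_n>0$.

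Given $\alpha$, choose $\lambda$ with $e^{-\lambda(1+c_0)}<\alpha<e^{-\lambda}$. Then $\hat q(\alpha)\le\sigma z$ with probability tending to one, and the coverage assertions follow. ∎

*Proof of Corollary 3.3.* Assume (c), and apply Theorem 3.1 with $m=p$. This gives (b). Applying it on arbitrarily fine finite grids of levels, and using monotonicity, gives (a).

If (c) fails, then along a subsequence either $p$ is a constant not exceeding $2/\delta$, or $n^{-1}\log^3p$ is bounded away from zero. The proof of Theorem 3.2 applies along subsequences. In either case it contradicts both (a) and (b). ∎

### 5.4. Proof of results in Section 4

*Proof of Corollary 4.1.* Part (i) is Corollary 3.3 with $\delta=1$. Part (ii) is Theorem 3.1 with $m=3$ and $\delta=1-\tau_0>2/3$. ∎

*Proof of Corollary 4.2.* For (i), (2.2) and (5.14) with $t=0$ give $\mathbb E\bar T\ge c\sqrt\ell$ when $\ell\le c_1n$. For larger $p$, restrict to $\lfloor\exp(c_1n)\rfloor$ coordinates.

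For (ii), let $g_1,\dots,g_N$ be a maximal $r$-separated subset of $\{g_{jk}:j<k\}$ in $L^2(F)$. Then
$$
w\le\sqrt{2\log(2N)}+2r\sqrt\ell .
$$
By (2.2), we may fix $r=r(\delta)>0$ so that $\log N\ge c_2\ell$ for all large $p$.

Let $G_i$ have density $1+\varepsilon g_i$ with respect to $F$, where $\varepsilon=c_3\sqrt{\ell/n}$ and $c_3$ is small. Expanding the definition of $T(G_i)$ gives
$$
\|T(G_i)-T-2\varepsilon\,\mathbb E[g(X)g_i(X)]\|\le\varepsilon^2 .
$$
For $i\ne l$, subtract the two entries of $T(G_i)-T(G_l)$ that correspond to $g_i$ and $g_l$. This shows that
$$
\|T(G_i)-T(G_l)\|\ge\varepsilon r^2-2\varepsilon^2\ge\varepsilon r^2/2 .
$$
Finally, $\mathrm{KL}(G_i^{\otimes n}\|F^{\otimes n})\le n\varepsilon^2$. By Fano's inequality, any estimator errs by at least $\varepsilon r^2/4$, under some $G_i$, with probability at least $1-(c_3^2\ell+\log2)/\log N$. This is at least $1/2$ for small $c_3$ and large $p$. ∎
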